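# CONSISTENCY OF THE CONSTRAINED MAXIMUM LIKELIHOOD ESTIMATOR IN NORMAL MIXTURE MODELS OF GROWING ORDER

Claude

*Autonomous unpublished manuscript*

The likelihood of a univariate normal mixture with unequal variances is unbounded, and Hathaway's remedy is to keep all ratios of component scales above a bound $c_n$. When the number of components is known, the resulting estimator of the mixing distribution has been proved consistent for $L_n=\log(1/c_n)=k\log^2 n$, and later for $L_n=n^d$ with $d<1$. We let the data come from a fixed finite normal mixture and allow the fitted order $p_n<n$, at least the true order, to grow. There are absolute constants $A,\gamma_1,\gamma_2>0$ such that, for $A\log n\le L_n=o(n)$, the constrained MLE of the mixing distribution is strongly consistent if $p_n\le\gamma_1L_n\log(n/L_n)$ and inconsistent if $p_n\ge\gamma_2L_n\log(n/L_n)$. Thus, in this range, a weaker constraint permits more components. We also show, for $c_n\to0$ with $L_n=o(n)$, that all constrained estimators whose log-likelihood is at least the true one minus a fixed positive constant are strongly consistent if and only if $p_n=o(\log(n/L_n))$.

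*AMS Subject Classifications.* Primary 62F12; secondary 62F10, 35K05.

*Keywords and phrases.* Constrained maximum likelihood, growing order, heat equation, normal mixture model, strong consistency.

**1. Introduction.** Write $\varphi(x;\theta,\sigma^2)$ for the $N(\theta,\sigma^2)$ density. A mixing distribution $G$ with weights $\pi_j>0$ at finitely many points $(\theta_j,\sigma_j^2)$ determines the density and log-likelihood

$$f(x;G)=\sum_j\pi_j\varphi(x;\theta_j,\sigma_j^2),\qquad l_n(G)=\sum_{i=1}^n\log f(X_i;G).$$

We observe independent $X_1,\dots,X_n$ with density $f_0=f(\cdot;G_0)$, where $G_0$ is fixed and has $p_0$ atoms. Consistency will mean weak convergence to $G_0$ on $\mathbb R\times(0,\infty)$. For estimators with $p_0$ atoms, this is convergence of all parameters up to labelling. McLachlan and Peel (2000) describe applications, and Chen (2017) reviews the consistency theory.

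One component can collapse onto an observation, so $l_n$ is unbounded (Day, 1969). Chen, Tan and Zhang (2008) prevent this by a penalty, and allow a fixed order larger than $p_0$. Hathaway (1985) instead maximizes $l_n$ over a set of the form

$$\Gamma_n=\{G:\ G\text{ has at most }p_n\text{ atoms},\ \min_{i,j}\sigma_i/\sigma_j\ge c_n\}.$$

He proved consistency for a fixed order and a fixed bound satisfied by $G_0$. Coretto and Hennig (2025) treat a fixed eigenvalue-ratio bound in the multivariate case.

Hathaway asked how quickly $c_n$ may tend to zero. For $p_n=p_0$, Tan, Chen and Zhang (2006, Theorem 2) proved strong consistency with $c_n=\exp(-k\log^2n)$, for every estimator in $\Gamma_n$ satisfying

$$l_n(\bar G_n)\ge l_n(G_0)+a \tag{1}$$

with a fixed $a$. Building on Tanaka and Takemura (2006), Tanaka (2009) reached $c_n=\exp(-n^d)$, $d<1$, for the constrained MLE in general location-scale families. He also noted that consistency fails when $c_n$ decreases faster than $e^{-n}$. To our knowledge this is the strongest earlier result on Hathaway's question. It too assumes that the order is known.

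The reason for letting $c_n\to0$ is that $\Gamma_n$ should eventually contain an unknown $G_0$. The same reason calls for $p_n\to\infty$. Growing orders are familiar in density estimation (Genovese and Wasserman, 2000; Ghosal and van der Vaart, 2001). The mixing distribution poses a different problem, because a normal density is itself a continuous mixture of narrower normal densities. Nguyen and Nguyen (2026) study this lack of identifiability. Two questions arise.

1. Can the constrained MLE of $G_0$ be consistent when $c_n\to0$ and $p_n\to\infty$ together?
2. If it can, how large may $p_n$ be for a given $c_n$?

Put

$$L_n=\log(1/c_n),\qquad r_n=\log(n/L_n),\qquad \nu_n=L_nr_n.$$

We prove that, for $A\log n\le L_n=o(n)$, the largest admissible order is $\nu_n$ up to absolute constant factors. For the wider class of estimators satisfying (1) with $a<0$, and for $c_n\to0$ with $L_n=o(n)$, the exact condition is $p_n=o(r_n)$. The case $p_n=p_0$ contains the theorem of Tan, Chen and Zhang and the normal case of Tanaka's result.

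Section 2 develops the tools, including an inverse bound for normal mixtures with unequal variances. Section 3 contains the two theorems and their proofs, and Section 4 discusses the methods and the remaining gaps.

**2. Notation and Preliminary Results.** We assume throughout that $p_0\le p_n<n$, and we often drop the subscript from $p_n,L_n,r_n,\nu_n$. Note that $ne^{-r}=L$. The following theorem of Hathaway (1985) shows that the constrained MLE exists almost surely.

**Theorem 1.** *If $0<c_n\le1$ and the sample has more than $p_n$ distinct values, then $l_n$ attains a finite maximum on $\Gamma_n$.*

Let $s(G)$ be the largest scale in $G$. Write $f_0=\sum_{j=1}^{p_0}f_j$ with $f_j=\pi_{0j}\varphi(\cdot;\theta_{0j},\sigma_{0j}^2)$. By scale equivariance, all proofs assume $s(G_0)=\sigma_{01}=1$. The letters $C,c$ denote positive constants that may depend on $G_0$, and $P_0,E_0$ refer to $f_0$. A *submixture* is a finite normal mixture whose weights sum to at most one.

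Let $F_n$ and $F$ be the empirical and true distribution functions. Let $Y_1\le\dots\le Y_n$ be the ordered values of $f_0(X_i)$, and put $Q(y)=P_0\{f_0(X)\le y\}$. The function $Q$ is continuous because $f_0$ is analytic and nonconstant. Each tail of $f_0$ is eventually monotone and asymptotic to one component of scale 1. Mills' ratio therefore gives

$$Q(y)\sim y\sqrt{2/\log(1/y)}\qquad(y\downarrow0). \tag{2}$$

**Lemma 1.** *There is an absolute constant $A_0$ such that, almost surely for all large $n$, the following hold.*

(a) *$\max|X_i|\le n$, $\ \min_{i\ne j}|X_i-X_j|>n^{-4}$, $\ \sup|F_n-F|\le n^{-2/5}$ and $Y_1\ge n^{-3}$.*

(b) *$Q(Y_k)\le(2k+24\log n)/n$ for all $k$, and $Q(Y_k)\ge k/(2n)$ for $k\ge18\log n$.*

(c) *For every $\lambda\in[n^{-3},n]$ and every submixture $g$ with $m\le n$ components, all of scale greater than $n^{-5}$, the function $\rho=(g\vee\lambda)/(f_0\vee\lambda)$ satisfies*

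$$\sum_i\log\rho(X_i)\le2n(E_0\sqrt\rho-1)+A_0(m+1)\log n.$$

*Proof.* Each assertion in (a) fails with probability $O(n^{-2})$. This follows from union bounds, the boundedness of $f_0$, the Dvoretzky–Kiefer–Wolfowitz inequality and (2). The $Q(Y_k)$ are uniform order statistics, so binomial Chernoff bounds show that each inequality in (b) fails with probability at most $n^{-3}$. The Borel–Cantelli lemma gives (a) and (b).

For (c), let $I=[-n,n]$. A component with $\sigma>n^7$ or $|\theta|>n^8$ is at most $n^{-7}$ on $I$. For any other component, the derivatives with respect to weight, mean and scale are at most $n^{10}$. A grid of mesh $n^{-17}$ thus approximates $g$ on $I$, and also $\lambda$, to within $n^{-5}$. Consequently, for each $m$ there are at most $n^{A'(m+1)}$ functions $\rho'$, with $A'$ absolute, such that every $\rho$ satisfies $|\log\rho-\log\rho'|\le1/n$ on $I$ for one of them.

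By Markov's inequality, the event

$$\prod_i\sqrt{\rho'(X_i)}\,1_I(X_i)>e^x\{E_0(\sqrt{\rho'}\,1_I)\}^n$$

has probability at most $e^{-x}$. Take $x=\{A'(m+1)+3\}\log n$ and sum over $\rho'$ and $m$. Almost surely for large $n$, we obtain $\sum_i\log\rho(X_i)\le2n\log E_0\sqrt\rho+2x+2$ for all $\rho$. Now use $\log y\le y-1$. □

The next lemma is the standard moment-matching approximation; compare Ghosal and van der Vaart (2001).

**Lemma 2.** *Let $\mu$ be a measure of mass at most one, $I$ a closed interval of half-length $R$, $v>0$, and $q\ge1$ an integer. There is a measure $\mu'$ of the same mass, with at most $q$ atoms, such that*

$$\sup_x\Big|\int\varphi(x;y,v)\,d(\mu-\mu')(y)\Big|\le v^{-1/2}\Big\{\mu(I^c)+\Big(\frac{eR^2}{2vq}\Big)^q\Big\}.$$

*Proof.* Move the mass outside $I$ to its midpoint, which accounts for the first term. Gauss quadrature then gives a measure $\mu'$ on $I$ with the same moments through order $2q-1$. Expand $\varphi$ in $y$ about the midpoint. Fourier inversion gives $|\partial_y^{2q}\varphi|\le(2\pi v)^{-1/2}(2q)!/\{(2v)^qq!\}$, and $q!\ge(q/e)^q$ completes the bound. □

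We next view a difference of mixtures as a solution of the heat equation $\partial_tw=\frac12\partial_x^2w$. Put $\Phi(x,t)=\varphi(x;0,t)$ for $t>0$ and $\Phi=0$ for $t\le0$. For distinct points $z_j$ of the $(x,t)$-plane, consider a finite sum

$$u(z)=\sum_ja_j\Phi(z-z_j). \tag{3}$$

We call $z_j$ a positive or negative *source* according to the sign of $a_j$. Away from its sources, $u$ is smooth and solves the heat equation. Sources are deleted from all the sets considered below.

**Lemma 3.** *Let $w=u+h$, where $h$ solves the heat equation in the whole plane. Let $D$ be a closed parallelogram with horizontal top and bottom and no source on its boundary. The number of connected components of $\{w>0\}\cap D$ that meet neither the bottom nor the lateral sides is at most the number of positive sources in $D$.*

*Proof.* For each positive source in $D$, put $H_j=\{z:\Phi(z-z_j)>M\}$. This set is connected and shrinks to $z_j$ as $M\to\infty$. For large $M$ it lies in $\{w>0\}\cap D$, and $w$ is bounded above on $D\setminus\bigcup H_j$.

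Suppose a component $\Omega$ meets neither the bottom, the sides, nor any $H_j$. Then $\tilde w=w1_\Omega$ is bounded, and it is continuous off the sources in the horizontal strip spanned by $D$. If $[t,t']$ contains no source time, the maximum principle gives $\tilde w(\cdot,t')\le\tilde w(\cdot,t)*\varphi(\cdot;0,t'-t)$. Hence $\int\tilde w(x,t)\,dx$ is nonincreasing between source times. It is continuous by bounded convergence, and it is zero at the bottom. Thus $\tilde w=0$, a contradiction. Every component being counted therefore contains some $H_j$. □

We need two classical facts.

First, if $U$ is a linear combination of $N$ normal densities and $y$ is a constant, then $U-y$ has at most $2N$ sign changes. Indeed, it is built from the constant $-y$ by adding $N$ point masses, in order of decreasing variance, with normal convolutions in between. Each point mass adds at most two sign changes, and normal convolution adds none (Karlin, 1968). This argument is that of Kalai, Moitra and Valiant (2010).

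Second, Banach's indicatrix theorem states that a continuous function $V$ on a compact interval has total variation $\mathrm{TV}(V)=\int\#\{V=y\}\,dy$.

For $b,\omega>0$ and $\zeta=\beta+i\omega$, define the *wave* $\Psi(x,t)=b\exp(\zeta x+\zeta^2t/2)$. It solves the heat equation, and its phase is $\xi(x,t)=\omega(x+\beta t)$.

**Lemma 4.** *Let $u$ in (3) have at most $N\ge1$ sources, all earlier than $t_1$, and suppose that $|u(x,t_1)|<|\Psi(x,t_1)|$ for all $x$. Let $z',z''$ be points whose times are not source times. If they are joined by a path in $\{t<t_1\}$ on which $u>|\Psi|$, then $|\xi(z')-\xi(z'')|\le26N$.*

*Proof.* We may assume $\Delta=\xi(z'')-\xi(z')\ge0$. Fix $t_0$ earlier than the sources and the path. For $\alpha\in[0,2\pi)$, put

$$w=u+|\Psi|\cos(\xi-\alpha),\qquad D=\{t_0\le t\le t_1,\ |\xi-\alpha|\le2\pi M\}.$$

Choose the integer $M$, independently of $\alpha$, so large that the sources and the path are interior to $D$ and $|u|<|\Psi|$ on its lateral sides. This is possible because $u$ has Gaussian decay. Then $w>0$ on the sides and on the path. On the top, $w<0$ at the $2M$ troughs of the cosine and $w>0$ at its crests.

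We first bound the number of zeros of $w$ from below. Let $N_+$ and $N_-$ count the positive and negative sources. Call a trough *repeated* if it lies in the same component of $\{w<0\}\cap D$ as a trough further to the right.

Paths in $D$ joining interlaced pairs of boundary points must intersect. Hence the crest immediately after a repeated trough lies in a positive component that meets neither the bottom nor the sides. Different repeated troughs give different such components. Otherwise, a positive path joining the two crests would cross the negative path that runs from the later trough to a trough further right. By Lemma 3, at most $N_+$ troughs are repeated.

The troughs thus lie in at least $2M-N_+$ negative components. By Lemma 3 applied to $-w$, at least $2M-N$ of these reach the bottom. Each must cross the curve formed by the horizontal segment from the left side to $z'$, the given path, and the horizontal segment from $z''$ to the right side. The two segments therefore contain at least $2M-N$ maximal intervals on which $w<0$.

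On either segment, regard $U=u/|\Psi|$ as a function of $\xi$. It is a linear combination of at most $N$ normal densities. A multiple zero of $U+\cos(\xi-\alpha)$ requires $U^2+U'^2=1$. By analyticity and decay, this equation has finitely many solutions, and each determines one $\alpha$. For all but finitely many $\alpha$, the segments thus contain at least $4M-2N$ zeros of $w$.

We now bound the average number of zeros from above. Let $J$ be a compact interval of $\xi$-values on one of the two horizontal lines. Put $V=\arccos(-\bar U)$, where $\bar U$ is $U$ truncated to $[-1,1]$. Each level is crossed by $U$ at most $2N$ times, so $\mathrm{TV}(V)\le2\pi N$. At a zero of $w$ we have $\xi\pm V\equiv\alpha\pmod{2\pi}$ for one choice of sign. By the indicatrix theorem, the mean number of zeros in $J$, for uniform $\alpha$, is at most

$$\frac{\mathrm{TV}(\xi+V)+\mathrm{TV}(\xi-V)}{2\pi}\le\frac{|J|}\pi+2N.$$

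Our two segments lie in the intervals $[-2\pi M,\xi(z')]$ and $[\xi(z''),2\pi M+2\pi]$, which do not depend on $\alpha$. It follows that

$$4M-2N\le4M+2-\Delta/\pi+4N.$$

Hence $\Delta\le\pi(6N+2)\le26N$. □

For a submixture $g=\sum\pi_j\varphi(\cdot;\theta_j,\sigma_j^2)$ and $v\ge0$, write

$$g^v=\sum_{\sigma_j^2>v}\pi_j\varphi(\cdot;\theta_j,\sigma_j^2-v).$$

The next lemma is our inverse bound. It places no restriction on the weights or means of $g$.

**Lemma 5.** *Let $g$ be a submixture with $m$ components and largest scale $s$. Suppose $\|f_0-g\|_1\le e^{-\Lambda}$, where $\Lambda$ exceeds a constant depending only on $G_0$. Put $N=m+p_0$, $C_0=3\cdot10^5$ and $\eta=C_0N/\Lambda$.*

(a) *For each $j$ and $0\le v<\sigma_{0j}^2-\eta$, we have $\int(f_j^v-g^v)_+\le e^{-\Lambda/10}$.*

(b) *If $s\ge e^{-\Lambda/2}$, then $\log^+(1/s)\le2\eta$.*

(c) *Along any sequence with $\eta\to0$, the mixing measure of $g$ converges weakly to $G_0$.*

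*Proof.* (a) By right continuity in $v$, we may assume that neither $v$ nor $v+\eta$ is a component variance of $f_0$ or $g$. Put $R=\sqrt\Lambda$.

The set $\{|x|>R\}$ has mass at most $e^{-\Lambda/3}$ under $f_0$, and hence at most $2e^{-\Lambda/3}$ under $g$. A normal distribution with $|\theta|>R$ or $\sigma>2$ gives it mass at least $e^{-\Lambda/7}$. The components of $g$ of this kind therefore have total weight at most $e^{-\Lambda/6}$. Delete them, and call the remainder $\tilde g$.

Form $u$ by placing a source at $(\theta,-\sigma^2)$ for each component of $f_0$ and $\tilde g$. Use the weights of $f_0$ with positive sign and those of $\tilde g$ with negative sign, merging coincident sources. Then

$$u(\cdot,-v)=f_0^v-\tilde g^v,\qquad u(\cdot,1)=(f_0-\tilde g)*\varphi(\cdot;0,1).$$

Thus $|u(x,1)|\le e^{-\Lambda/6}$ everywhere, and $|u(x,1)|\le\exp\{-(|x|-R)^2/10\}$ for $|x|\ge3R$. With $b=e^{-\Lambda/8}$ and $\omega=R/100$, these bounds imply

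$$|u(x,1)|<be^{-\omega|x|}\qquad(x\in\mathbb R).$$

So Lemma 4 applies, with $t_1=1$, to both waves $\Psi_\pm$ given by $\zeta=\pm\omega+i\omega$. Their moduli are $be^{\pm\omega x}$ and their phases are $\omega x\pm\omega^2t$.

Let $u_j\le u$ be formed in the same way from $f_j$ and $\tilde g$ alone, and put

$$h(x,t)=2b\cosh(\omega x)\,e^{\omega^2(t+1)/2}.$$

This function solves the heat equation, and $h\ge|\Psi_\pm|$ for $t\ge-1$.

Suppose that $u_j(y,-v)>h(y,-v)$ for some $y$. Take a rectangle with time interval $[-v-\eta,-v]$, so wide that $u_j<h$ on its sides. It contains no positive source of $u_j$. By Lemma 3, a path in $\{u_j>h\}$ joins $(y,-v)$ to some point $(y',-v-\eta)$. The path can be chosen to avoid the finitely many other sources of $u$. On it $u>|\Psi_\pm|$, so Lemma 4 gives

$$|\omega(y-y')\pm\omega^2\eta|\le26N\quad\text{for both signs}.$$

This is impossible, since $\omega^2\eta=30N$.

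Consequently $f_j^v-g^v\le h(\cdot,-v)\le2b\exp(\omega|x|+\omega^2/2)$. Integrate this bound over $|x|\le R$, and use $\int_{|x|>R}f_j^v\le e^{-\Lambda/3}$ on the complement. The total is at most $e^{-\Lambda/10}$.

(b) If $s^2<1-\eta$, part (a) with $j=1$ and $v=s^2$ gives $\pi_{01}\le e^{-\Lambda/10}$, which is false for large $\Lambda$. Hence $1-s^2\le\eta$, and this proves (b) for $s\ge1/2$.

For $s<1/2$, form $u$ from $f_0$ and $g$ without deleting components. Then $|u(x,s^2)|<e^{-\Lambda}/s\le e^{-\Lambda/2}$. Use $t_1=s^2$ and the wave with

$$\beta=0,\qquad\omega=\sqrt\Lambda/(3s),\qquad|\Psi|=\exp\{-\Lambda/2-\omega^2(t-s^2)/2\}.$$

Choose $t\in(-2s^2,-s^2)$ that is not a source time. At this time $|\Psi|\le e^{-\Lambda/3}$, and no component of $g$ contributes to $u$. Therefore

$$u(x,t)\ge\pi_{01}(2\pi)^{-1/2}e^{-(x-\theta_{01})^2}>|\Psi(x,t)|\qquad\text{for }|x-\theta_{01}|\le\sqrt\Lambda/2.$$

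Lemma 4, applied to this segment, gives $\Lambda/(3s)\le26N$. Hence $\log(1/s)\le1/s\le\eta$.

(c) Take $v=\sigma_{0j}^2-2\eta$ and $I=[\theta_{0j}-\eta^{1/4},\theta_{0j}+\eta^{1/4}]$. Then $\int_If_j^v\to\pi_{0j}$, so (a) gives $\liminf\int_Ig^v\ge\pi_{0j}$.

Consider the components of $g$ outside a fixed neighbourhood of $(\theta_{0j},\sigma_{0j}^2)$. For small $\eta$, each is either absent from $g^v$ or has a normal density that is uniformly bounded on $I$. Their total contribution to $\int_Ig^v$ is $O(|I|)\to0$. Every neighbourhood of the $j$th true atom thus has lower limiting mass at least $\pi_{0j}$. Since the total mass is at most one, (c) follows. □

We turn to the likelihood. Define

$$k=p-p_0,\qquad\lambda=Y_{k+1},\qquad T=\{x:f_0(x)<9\lambda\},$$

$$K=L-\log(\sqrt{2\pi}\,en),\qquad l_n^0=\sum_{i>k}\log Y_i+kK.$$

When $p=o(n)$, Lemma 1(b) and (2) give, almost surely for large $n$,

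$$nP_0(T)\le20p+240\log n. \tag{4}$$

Call a component a *spike* if its scale is at most $n^{-5}$, and *regular* otherwise. For $G\in\Gamma_n$, let $g$ be the sum of its regular components and $m$ their number. Put

$$N=m+p_0,\qquad s=s(G),\qquad d_1=\int_T(f_0-g)_+,\qquad d_2=\int_{T^c}(f_0-g)_+.$$

Let $X_{[i]}$ denote the observation with $f_0(X_{[i]})=Y_i$.

**Lemma 6.** *Suppose $L\ge8\log n$, and put $A_1=A_0+4$. Almost surely for all large $n$, the following hold.*

(a) *If $G^*\in\Gamma_n$ has at most $p-k^*$ atoms, with $k^*\ge0$, then*

$$\sup_{\Gamma_n}l_n\ge\sum_{i>k^*}\log f(X_{[i]};G^*)+k^*\{K-\log s(G^*)\}.$$

*In particular, $\sup_{\Gamma_n}l_n\ge l_n^0$.*

(b) *Every $G\in\Gamma_n$ satisfies*

$$l_n(G)-l_n^0\le nd_1-\tfrac17nd_2^2-(m-p_0)L+p\log^+(1/s)+A_1N\log n. \tag{5}$$

*Proof.* For (a), multiply $G^*$ by $1-k^*/n$. Add components of weight $1/n$ and scale $c_ns(G^*)$ at $X_{[1]},\dots,X_{[k^*]}$, and use $(n-k^*)\log(1-k^*/n)\ge-k^*$. Taking $G^*=G_0$ and $k^*=k$ gives the last assertion.

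For (b), every normal density occurring in $G$ is at most $H=e^L/\{\sqrt{2\pi}(s\wedge1)\}$. Assign each spike to an observation nearest its mean. Let $W_i$ be the total weight assigned to $X_i$, and put $W=\sum W_i=1-\int g$. At most $p-m$ of the $W_i$ are positive.

By Lemma 1(a), the spikes not assigned to $X_i$ contribute at most $n^5e^{-n^2/8}\le n^{-4}$ to $f(X_i;G)$. Since $\lambda\ge n^{-3}$, when $W_i=0$ we have

$$\log f(X_i;G)\le\log(g(X_i)\vee\lambda)+1/n.$$

When $W_i>0$ we have $f(X_i;G)\le n^5+W_iH$. The inequality $\log y\le\log(H/(en))+ny/H$ then gives

$$\log f(X_i;G)\le\log(g(X_i)\vee\lambda)+B+\log^+(1/s)+nW_i+1/n,$$

where $B=K-\log\lambda$. Note that $|B-L|\le3\log n$, so $B>0$, and that $l_n^0=\sum_i\log(f_0(X_i)\vee\lambda)+kB$. With $\rho$ as in Lemma 1(c), summation yields

$$l_n(G)-l_n^0\le n\{W+2(E_0\sqrt\rho-1)\}-(m-p_0)L+p\log^+(1/s)+A_1N\log n.$$

The expression in braces equals

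$$\int(f_0\rho-g)-E_0(1-\sqrt\rho)^2.$$

On $T$ we have $f_0\rho-g\le(f_0-g)_+$. Off $T$ we have $f_0\rho-g=(\lambda-g)_+$. This is nonzero only where $\rho=\lambda/f_0\le1/9$, so it is at most $\frac14f_0(1-\sqrt\rho)^2$. The expression in braces is thus at most $d_1-\frac34E_0(1-\sqrt\rho)^2$.

Finally, off $T$,

$$(1-g/f_0)_+\le\tfrac98(1-\rho)_+\le\tfrac94|1-\sqrt\rho|.$$

The Cauchy–Schwarz inequality gives $\frac34E_0(1-\sqrt\rho)^2\ge\frac4{27}d_2^2\ge\frac17d_2^2$. □

**3. Main results.** Our first theorem covers the constrained MLE and its near-maximizers.

**Theorem 2.** *There are absolute constants $A,\gamma_1,\gamma_2>0$ with the following property. Let $G_0$ be any finite normal mixing distribution, with $p_0$ atoms. Suppose $p_0\le p_n<n$ and $A\log n\le L_n=o(n)$. Let $\bar G_n\in\Gamma_n$ be estimators such that, almost surely,*

$$l_n(\bar G_n)\ge\sup_{\Gamma_n}l_n-o(\nu_n). \tag{6}$$

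(i) *If $p_n\le\gamma_1\nu_n$ for all large $n$, then $\bar G_n\to G_0$ almost surely.*

(ii) *Suppose further that $p_n=o(\nu_n)$, $L_n/\log n\to\infty$, and the error in (6) is $o(L_n)$. Then, almost surely for all large $n$, exactly $p_0$ components of $\bar G_n$ have scale greater than $n^{-5}s(G_0)$. Their weights, means and variances converge to the true ones, up to labelling.*

(iii) *If $p_n\ge\gamma_2\nu_n$ along a subsequence, then almost surely $s(\bar G_n)\le s(G_0)/2$ for all large $n$ in that subsequence. In particular, $\bar G_n$ is not consistent, even in probability.*

*Proof.* Take $A=8A_1$, $\gamma_1=10^{-11}$ and $\gamma_2=123e^{100}$. We work on the event of Lemma 1 and take $n$ large. Note that $r\to\infty$, $L=o(\nu)$ and $\nu=nre^{-r}=o(n)$. By the choice of $A$, (5) implies

$$l_n(G)-l_n^0\le nd_1-\tfrac17nd_2^2-\tfrac78NL+2p_0L+p\log^+(1/s). \tag{7}$$

We prove (i) in four steps, with $G=\bar G_n$. Lemma 6(a), (6) and (7) give

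$$\tfrac17nd_2^2+\tfrac78NL\le nd_1+p\log^+(1/s)+o(\nu). \tag{8}$$

Also, by (4),

$$nd_1\le nP_0(T)\le21\gamma_1\nu,\qquad\text{so that}\qquad P_0(T)\le re^{-r}. \tag{9}$$

*Step 1. A crude lower bound on $s$.* Doubling every scale keeps $G$ in $\Gamma_n$. It multiplies the density by at least $1/2$ everywhere, and by at least $e^{27/8}/2$ outside $\bigcup_j[\theta_j-3\sigma_j,\theta_j+3\sigma_j]$. If half the observations lay outside this union, $l_n$ would increase by at least $n(27/16-\log2)$. This would contradict (6).

The interval of a spike contains at most one observation, and $p=o(n)$. Hence the intervals of the regular components contain at least $n/4$ observations. In particular, $m\ge1$, $s>n^{-5}$, and $s$ is the largest scale in $g$. One of these intervals contains at least $n/(4m)$ observations, so

$$1/(4m)\le6s\sup f_0+2n^{-2/5}.$$

If $m\le n^{1/3}$, this gives $s\ge c/m$. Otherwise $s>n^{-5}\ge m^{-15}$. In both cases

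$$s\ge cm^{-15}. \tag{10}$$

*Step 2. The regular part is close to $f_0$.* By (10) and $p\le Lr$,

$$p\log^+(1/s)\le Cp\sqrt N\le\tfrac12NL+CLr^2.$$

Substitution in (8) gives $N\le Cr^2$ and $d_2\le Cre^{-r/2}$. Since $\int g\le1$,

$$\|f_0-g\|_1\le2(d_1+d_2)\le e^{-r/3}.$$

Moreover, $s\ge cr^{-30}\ge e^{-r/6}$. Thus Lemma 5, including part (b), applies with $\Lambda=r/3$ and $\eta=3C_0N/r$.

*Step 3. The gain from shrinking the scales is small.* Lemma 5(b) gives

$$p\log^+(1/s)\le6C_0pN/r\le\tfrac38NL. \tag{11}$$

Hence (8) becomes

$$\tfrac12NL\le nd_1+o(\nu). \tag{12}$$

By (9), $N\le44\gamma_1r$. Therefore $\eta\le132C_0\gamma_1<1/1600$.

*Step 4. The deficit in the tails is negligible.* We show that

$$nd_1=o(L). \tag{13}$$

By (9), $T$ is the union of two half-lines on which $|x|\ge\sqrt r$. Let $T_+$ be the right one. Among the true components of scale 1, let $f_j$ have the largest mean. On $T_+$ we have $f_0-f_j\le Ce^{-c\sqrt r}f_0$, so

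$$\int_{T_+}(f_0-f_j)\le Cre^{-r-c\sqrt r}=o(e^{-r}).$$

Take $v=1-1/1600$, and put $\chi=(f_j^v-g^v)_+/f_j^v\in[0,1]$. Let $Z\sim N(\theta_{0j},1-v)$, and let $X$ be $Z$ plus an independent $N(0,v)$ variable. Because $g\ge g^v*\varphi(\cdot;0,v)$,

$$\int_{T_+}(f_j-g)_+\le\pi_{0j}E\{\chi(Z)1_T(X)\}.$$

Lemma 5(a) gives $E\chi(Z)\le Ce^{-r/30}$, and (9) gives $P(X\in T)\le Cre^{-r}$.

Nelson's (1973) hypercontractive inequality, in its two-function form, states that $E\{\chi(Z)\psi(X)\}\le\|\chi(Z)\|_{1+\tau}\|\psi(X)\|_{1+\tau}$ for nonnegative $\chi,\psi$ and a normal pair with correlation $\tau\ge0$. Here $\tau=1/40$, so

$$\int_{T_+}(f_j-g)_+\le C\big(re^{-31r/30}\big)^{40/41}=o(e^{-r}).$$

The left half-line is treated in the same way. Since $ne^{-r}=L$, this proves (13).

Now (12) gives $N=o(r)$, so $\eta\to0$. By Lemma 5(c), the mixing measure of $g$ converges to $G_0$. The remaining mass tends to zero, and (i) follows.

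For (ii), use (5) with (13) and the first inequality in (11). The additional assumptions give

$$(m-p_0)L\le o(L)+6C_0pN/r+A_1N\log n=o(NL).$$

Thus $m-p_0=o(m+p_0)$, which forces $m\le p_0$ eventually. The convergence of the mixing measure of $g$ forces $m\ge p_0$, and then gives convergence of the parameters.

For (iii), it suffices to treat subsequences on which either $p/n\to0$ or $p/n\ge\epsilon>0$. On either kind, $nP_0(T)\le\kappa p$. In the first case we take $\kappa=21$, by (4), and in the second we take $\kappa=1/\epsilon$. Inequality (7) shows that

$$l_n(G)\le l_n^0+(\kappa+1)p\qquad\text{for all }G\in\Gamma_n\text{ with }s(G)>1/2. \tag{14}$$

We construct a better competitor. Put $s^*=e^{-2\kappa-8}$ and $v=(s^*)^2$. In both cases

$$123\nu/v\le p.$$

In the first case this holds by the choice of $\gamma_2$, and in the second because $p/\nu\to\infty$.

Keep the true components of scale at most $s^*$. The others sum to $\int\varphi(\cdot;y,v)\,d\mu(y)$, where $\mu$ is a fixed submixture with variances below 1. Apply Lemma 2 with $I=[-3\sqrt r,3\sqrt r]$ and $q=\lceil40r/v\rceil$, noting that $\mu(I^c)\le e^{-4r}$. We obtain $G^*\in\Gamma_n$ with at most $m^*=\lfloor41r/v\rfloor$ atoms and

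$$s(G^*)=s^*,\qquad\sup_x|f(x;G^*)-f_0(x)|\le e^{-2r}.$$

Here $m^*\ge p_0$ and $3m^*L\le p$. Put $k^*=p-m^*\ge p/2$. Lemma 1(b) and (2) give

$$Q(Y_{k^*})\ge p/(4n)>e^{-r}\ge Q(e^{-r}).$$

Hence $Y_i>e^{-r}$ for $i>k^*$, and for these $i$ we have $\log f(X_{[i]};G^*)\ge\log Y_i-2e^{-r}$. By Lemma 6(a) and $Y_1\ge n^{-3}$,

$$\begin{aligned}
\sup_{\Gamma_n}l_n&\ge\sum_{i>k^*}\log Y_i-2L+k^*K+(\kappa+4)p\\
&\ge l_n^0-m^*(L+3\log n)-2L+(\kappa+4)p\\
&\ge l_n^0+(\kappa+3)p.
\end{aligned}$$

By (14), every $G\in\Gamma_n$ with $s(G)>1/2$ falls short of the supremum by at least $2p\ge\nu$. It cannot satisfy (6). □

Some particular constraints illustrate the theorem.

| Constraint $c_n$ | Threshold for $p_n$, up to absolute constant factors |
|---|---|
| $n^{-k}$, $k\ge A$ | $k\log^2n$ |
| $\exp(-k\log^2n)$, $k>0$ | $k\log^3n$ |
| $\exp(-n^d)$, $0<d<1$ | $(1-d)n^d\log n$ |

Every sequence $p_n=o(n)$ with $p_n\ge p_0$ is admissible for a suitable constraint. For example, $L_n=\sqrt{np_n}$ satisfies the conditions of both (i) and (ii) for the constrained MLE.

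We next consider all estimators satisfying (1), as Tan, Chen and Zhang (2006) did. No lower bound on the growth rate of $L_n$ is needed here.

**Theorem 3.** *Let $G_0$ be any finite normal mixing distribution, with $p_0$ atoms. Suppose $p_0\le p_n<n$, $c_n\to0$ and $L_n=o(n)$, and fix $a<0$. Every sequence of estimators $\bar G_n\in\Gamma_n$ satisfying (1) for all large $n$ is strongly consistent if and only if*

$$p_n=o\{\log(n/L_n)\}.$$

*Proof.* Suppose $p=o(r)$. Replacing $L$ by $L\vee A\log n$ enlarges $\Gamma_n$ and changes $r$ by a factor $1+o(1)$. We may therefore assume $L\ge A\log n$.

Apply (7), (11) and (13) to the exact maximizer. They give $\sup_{\Gamma_n}l_n\le l_n^0+O(L)$. Also,

$$l_n^0-l_n(G_0)=\sum_{i\le k}(K-\log Y_i)\le p(L+3\log n)=o(\nu).$$

Hence (1) implies (6), and Theorem 2(i) gives consistency.

Conversely, suppose $p\ge\epsilon r$ along a subsequence, to which we restrict attention. For small $\delta>0$, write

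$$f_1=\int\varphi(\cdot;y,1-\delta)\,d\mu(y),\qquad\mu=\pi_{01}N(\theta_{01},\delta).$$

Apply Lemma 2 with $q=\lfloor\epsilon r/2\rfloor$ and the interval $\theta_{01}\pm4\sqrt{\delta r}$. If $\delta$ is a sufficiently small constant, the resulting submixture $\tilde f_1$ satisfies $\sup|f_1-\tilde f_1|\le e^{-7r}$ for large $n$. Choose $\delta$ also so that $1-\delta$ is not a true component variance.

Let $G^*$ have density $f^*=f_0-\frac12f_1+\frac12\tilde f_1$. For large $n$ it belongs to $\Gamma_n$ and has fewer than $p$ atoms. Since $f^*\ge f_0/2$,

$$E_0\log^+(f_0/f^*)\le2\int\min(f_0,e^{-7r})\le2e^{-7r/2}\int\sqrt{f_0}=o(e^{-3r}).$$

By Markov's inequality,

$$\sum_i\log^+\{f_0(X_i)/f^*(X_i)\}=o_P(L^3/n^2).$$

If $L\le\sqrt n$, this loss is $o_P(1)$, so $G^*$ satisfies (1) with probability tending to one.

If $L>\sqrt n$, the loss is $o_P(L)$. In this case multiply $G^*$ by $1-1/n$ and add a component of weight $1/n$ and scale $c_n$ at $X_1$. The result belongs to $\Gamma_n$, and its log-likelihood is at least $l_n(G_0)+L-\log n-C-o_P(L)$. Again (1) holds with probability tending to one.

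Let $\bar G_n$ be the candidate just constructed when it satisfies (1), and let $\bar G_n=G_0$ otherwise and off the subsequence. Along the subsequence, with probability tending to one, $\bar G_n$ puts mass at least $\pi_{01}/3$ on the line $\sigma^2=1-\delta$. This closed set has $G_0$-mass zero, so $\bar G_n$ is not consistent. □

**4. Discussion.** The threshold in Theorem 2 comes from a competition for components. A spike earns about $L_n$ in log-likelihood, so maximization discourages the use of extra regular components. However, the constraint ties every spike to the largest scale. Shrinking that scale by a fixed factor earns an amount of order $p_n$. To do so while still fitting the data takes of order $r_n$ regular components, at a cost of order $L_nr_n$. An estimator that only satisfies (1) need not collect these gains, which explains the smaller threshold in Theorem 3.

Counting the observations near a degenerate component is the central device of Tan, Chen and Zhang (2006), and the use of sample spacings follows Tanaka (2009). Lemma 1(c) is a covering argument in the manner of Wong and Shen (1995). Sign counting for normal mixtures goes back at least to Kalai, Moitra and Valiant (2010), and is used by Zhang and Zhang (2026) for the Ho–Nguyen conjecture. Following nodal domains backwards in time is standard in Sturm theory; see Matano (1982). Ma, Wu and Yang (2024) prove exponential lower bounds for approximation by mixtures with a common variance. We have not found Lemmas 4 and 5, which allow unequal variances, in the literature.

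Theorem 2 determines the order of the threshold but not its constant. The values of $\gamma_1$ and $\gamma_2$ in the proof are very far apart and are not meant for numerical use. For $L_n<A\log n$, Theorem 3 gives consistency of the constrained MLE when $p_n=o(\log n)$, but we have not determined the threshold for the maximizer in that range. The proof of Lemma 4 uses the topology of the plane, and our results are confined to univariate normal components.
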